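# The Gibbs classifier at every temperature: exact worst-case rates under entropy and margin assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the standard Gibbs classifier with inverse temperature $\lambda$, built from $N$ binary examples, when the prior gives mass at least $\exp(-At^{-q})$ to every ball of radius $t$ for the disagreement pseudo-distance. Audibert (2004) bounded its risk for particular temperatures or particular priors, and left its low-temperature behaviour open. Under one-sided or two-sided margin assumptions, with a finite exponent and large enough constants, we determine the worst-case excess risk up to constant factors for all large $N$ and all $\lambda\ge3$. The worst case is over distributions, models and priors.

Consistency is lost at $\lambda=(N\log N)/q$. For $\lambda\sim\alpha N\log N$, the classifier satisfies an oracle inequality with leading constant $\max(1,\alpha q)$, and examples independent of $N$ show that this constant is optimal. For logarithmic entropy, the worst-case excess risk vanishes if and only if $\lambda\to\infty$ and $\log\lambda=o(N)$.

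*Key words and phrases.* Gibbs classifiers, lower bounds, overfitting, prior mass, margin assumptions, chaining.

## 1. Setup and notations

The sample $Z_i=(X_i,Y_i)$, $1\le i\le N$, is i.i.d. with law $\mathbb P$ on $\mathcal X\times\{0,1\}$, and $\mathbb E$ denotes expectation over the sample. For classifiers $f,g$, put
$$R(f)=\mathbb P[f(X)\ne Y],\qquad r(f)=\frac1N\sum_{i=1}^N\mathbb 1_{f(X_i)\ne Y_i},\qquad \mathbb P_{f,g}=\mathbb P[f(X)\ne g(X)].$$

A *problem* is a triple $(\mathbb P,\mathcal F,\pi)$. The model $\mathcal F$ is a measurable space of classifiers for which $(f,x)\mapsto f(x)$ is measurable, and the prior $\pi$ is a probability measure on $\mathcal F$. We assume that $R$ has a minimizer $\tilde f$ in $\mathcal F$, and write $\Delta R=R-R(\tilde f)$.

The integral of $h$ under $\rho$ is written $\rho h$, and $K$ is the Kullback–Leibler divergence. A randomized estimator $\hat\rho$ is a Markov kernel from samples to $\mathcal F$. The Gibbs classifier is the randomized estimator $\pi_{-\lambda r}\propto e^{-\lambda r}\pi$. Throughout,
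$$\beta=\lambda/N.$$

### 1.1. Complexity and margin assumptions

Fix $q\ge0$ and $1\le\kappa<\infty$. Let $h_q(t)=t^{-q}$ for $q>0$, and $h_0(t)=\log(e/t)$. We keep the names of the assumptions in [2].

- **(CA3)** $\pi(\mathbb P_{\cdot,f}\le t)\ge e^{-Ah_q(t)}$ for all $f\in\mathcal F$ and $0<t\le1$.
- **(MA2)** $\mathbb P_{f,\tilde f}\le B\,\Delta R(f)^{1/\kappa}$ for all $f\in\mathcal F$.
- **(MA3)** $B^{-1}\Delta R(f)^{1/\kappa}\le\mathbb P_{f,\tilde f}\le B\,\Delta R(f)^{1/\kappa}$ for all $f\in\mathcal F$.

Assumption (CA3) bounds the covering entropy of the model by a multiple of $h_q$. It does not control the bracketing or empirical entropies. The margin assumptions are variants of that of Mammen and Tsybakov [8].

### 1.2. Worst-case risk

For $i\in\{2,3\}$, define
$$\mathcal R^{(i)}_N(\lambda)=\sup\ \mathbb E\,\pi_{-\lambda r}\Delta R,$$
where the supremum is over all problems satisfying (CA3) and (MA$i$) with given constants $A$ and $B$.

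The positive constants $c,C$, and those implicit in $\asymp$, depend only on $q,\kappa,A,B$. "Large enough" means larger than a number depending only on $q$ and $\kappa$. We will use the rate
$$\varepsilon_N=\begin{cases}N^{-\kappa/(2\kappa-1+q)}&\text{if }q>0,\\ (\log N/N)^{\kappa/(2\kappa-1)}&\text{if }q=0,\end{cases}$$
and, for $q>0$, the inverse temperature $\lambda_*=N^{(\kappa+q)/(2\kappa-1+q)}\le N$.

Section 2 recalls earlier bounds and some tools. Section 3 states the results on the Gibbs classifier, and Section 4 gives the inequality behind the upper bounds. Section 5 contains the proofs.

## 2. Known bounds

For $q>0$, Theorem 3.2 of [2] implies $\mathcal R^{(3)}_N(\lambda_*)\le C\varepsilon_N$. Lower temperatures are treated there for priors carried by an almost minimal net of suitable radius (Theorem 3.13), and under a bracketing assumption (Theorem 3.15). For general priors, Section 3.2.3 of [2] leaves the case $\lambda\gg\lambda_*$ unresolved.

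Later fast rates for Gibbs classifiers use a temperature chosen from the data or from the margin exponent [5, 11]. PAC-Bayesian bounds are combined with chaining in [3, 7], through empirical or bracketing complexities. Maurer [9] gives data-dependent upper bounds which remain informative for $\lambda>N$.

We will use the following standard facts. The first, applied to one observation at a time, is the idea of Bu, Zou and Veeravalli [4].

**Lemma 2.1.** *Let $\hat\rho$ be a randomized estimator with $\mathcal K=\mathbb EK(\hat\rho,\pi)<\infty$, and draw $\hat f$ from it. Let $\mathsf Q$ be the law of $(\hat f,Z_\iota)$, where $\iota$ is an independent uniform index, and let $\mathsf P$ be the product of the two marginals of $\mathsf Q$. Then $K(\mathsf Q,\mathsf P)\le\mathcal K/N$.*

*If a measurable map $p$ on $\mathcal F$ takes at most $e^H$ values, then the images of $\mathsf Q$ and $\mathsf P$ under $(f,z)\mapsto(p(f),z)$ have divergence at most $H/N$.*

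*Proof.* Write $I$ for mutual information. Convexity and the independence of the $Z_i$ give
$$NK(\mathsf Q,\mathsf P)\le\sum_iI(\hat f;Z_i)\le I(\hat f;Z_1,\dots,Z_N)\le\mathcal K.$$
The same argument applies to $p(\hat f)$, whose entropy is at most $H$. □

**Lemma 2.2.** *Let $\mathsf P,\mathsf Q$ be any probability measures with $K(\mathsf Q,\mathsf P)\le k$, and let $|\xi|\le1$. Then*
$$(\mathsf P-\mathsf Q)\xi\le s\,\mathsf P\xi^2+k/s\qquad(0<s\le1),\tag{2.1}$$
$$(\mathsf P-\mathsf Q)\xi\le2\sqrt{k\,\mathsf P\xi^2}+2k.\tag{2.2}$$
*For disjoint events $E_1,E_2,\dots$,*
$$\sum_j\mathsf Q(E_j)\log_+\frac{\mathsf Q(E_j)}{e\,\mathsf P(E_j)}\le k.\tag{2.3}$$

*Proof.* The Donsker–Varadhan inequality gives $-s\mathsf Q\xi\le k+\log\mathsf Pe^{-s\xi}$. Since $e^x\le1+x+x^2$ on $[-1,1]$, this proves (2.1). Optimizing in $s$ gives (2.2).

For (2.3), write the divergence as $\mathsf P\varphi(d\mathsf Q/d\mathsf P)$ with $\varphi(t)=t\log t-t+1\ge t\log_+(t/e)$, and apply Jensen's inequality on each $E_j$. □

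## 3. Risk of the Gibbs classifier as a function of the temperature

### 3.1. The critical temperature

**Theorem 3.1.** *Let $q>0$.*

*(i) If $\lambda_N\to\infty$ and $\lambda_N/(N\log N)\to\alpha\in[0,\infty)$, then, uniformly over the problems satisfying (CA3) with a given $A$,*
$$\mathbb E\,\pi_{-\lambda_Nr}R\le\max(1,\alpha q)\,R(\tilde f)+o(1).$$

*(ii) Let $0<L<L'\le1$. There is a problem, independent of $N$, with $R(\tilde f)=L$ and*
$$\mathbb E\,\pi_{-\lambda_Nr}R\longrightarrow L'\qquad\text{whenever}\qquad\liminf_{N\to\infty}\frac{q\lambda_N}{N\log N}>\frac{L'}L.$$
*It satisfies (CA3) with $A$ depending only on $q$, and (MA3) with $\kappa=1$ and $B=3$. If $L'\le1-L$, one can instead take $B=1/(1-2L)$ and have $\tilde f$ equal to the Bayes classifier.*

*Proof.* See Sections 5.3 and 5.5. □

Thus the worst limiting risk at approximation error $L$ is $\min\{1,\max(1,\alpha q)L\}$. Maximizing the excess over $L$ gives, for $A,B$ large enough and $\alpha>0$,
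$$\lim_{N\to\infty}\mathcal R_N^{(2)}(\alpha N\log N)=\Big(1-\frac1{\alpha q}\Big)_+.$$

*Remark 3.1.* The closest earlier results make no entropy assumption. Grünwald and Langford [6] showed that Bayesian and MDL classifiers can be inconsistent. Zhu and Srebro [13] found the exact worst limiting error of MDL. Zhu, Ohannessian and Srebro [12] did the same for a Gibbs rule with a data-dependent temperature. In their setting, overfitting already occurs at inverse temperatures of order $N$. Under (CA3), it occurs on a different scale, its threshold is set by the entropy exponent, and the worst limiting error is linear in $L$ until it reaches $1$.

*Remark 3.2.* Voting does not repair the example in (ii). The proof shows that the risk of the posterior majority vote also tends to $L'$.

### 3.2. Rates under Assumption (CA3) for $q>0$

Let $\bar\lambda$ be the point of $[\lambda_*,N]$ nearest to $\lambda$. Define
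$$G_N(\lambda)=\begin{cases}\varepsilon_N&\text{if }q<1,\\ N^{-1/2}\log(e\bar\lambda/\lambda_*)&\text{if }q=1,\\ N^{-\frac1{1+q}}(\bar\lambda/N)^{\frac{q-1}{q+1}}&\text{if }q>1,\end{cases}$$
and
$$\Omega_N(\beta)=\sup_{s\ge1}\Big(1-\frac s\beta\Big)_+\min\{1,\psi(s)\},\qquad\psi(s)=\Big(\frac{e^{qs}}{Ns}\Big)^{\frac1{1+q}}.$$

**Theorem 3.2.** *Let $q>0$, and let $A,B,N$ be large enough. For every $\lambda\ge3$,*
$$\mathcal R^{(2)}_N(\lambda)\asymp\lambda^{-\frac1{1+q}}+G_N(\lambda)+\Omega_N(\lambda/N),$$
$$\mathcal R^{(3)}_N(\lambda)\asymp\lambda^{-\frac\kappa{\kappa+q}}+G_N(\lambda)+\Omega_N(\lambda/N).$$
*The lower bounds are attained by finite models, depending on $N$ and $\lambda$, which contain a Bayes classifier.*

*Proof.* See Sections 5.3 and 5.4. □

The first term is the bias due to the prior. The second comes from label fluctuations on sets containing many observations. The third comes from fitting isolated observations, and vanishes for $\lambda\le N$. For fixed $0<\alpha\le1/q$,
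$$\Omega_N(\alpha\log N)\ \text{ is of order }\ N^{-\frac{1-\alpha q}{1+q}}(\log N)^{-\frac{2+q}{1+q}}.$$
In this range, the constant $\alpha$ in the temperature enters the exponent of $N$.

*Remark 3.3.* Theorem 3.2 shows how far the condition $\lambda\asymp\lambda_*$ of [2, Theorem 3.2] can be relaxed under (MA3).

- If $q\ge1$ or $\kappa=1$, the condition is necessary for the rate $\varepsilon_N$.
- If $q<1$ and $\kappa>1$, the rate $\varepsilon_N$ holds on all of $[\lambda_*,\alpha N\log N]$ if and only if $\alpha\le\frac{(\kappa-1)(1-q)}{q(2\kappa-1+q)}$.

If only (MA2) holds and $\kappa>1$, the choice $\lambda_*$ is polynomially worse than $\lambda=N$ in the worst case.

### 3.3. Rates under Assumption (CA3) for $q=0$

**Theorem 3.3.** *Let $q=0$, and let $A,B,N$ be large enough. For every $\lambda\ge3$,*
$$\mathcal R_N^{(2)}(\lambda)\asymp\mathcal R_N^{(3)}(\lambda)\asymp\min\Big\{1,\ \frac{\log\lambda}\lambda+\varepsilon_N+\frac{\log\lambda}N\Big\}.$$

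*Proof.* See Sections 5.3 and 5.4. □

*Remark 3.4.* The bound $(\log N)N^{-\kappa/(2\kappa-1)}$ of [2, Theorem 3.4] is therefore exact at the temperature used there. For $\kappa>1$, a lower temperature improves the power of the logarithm.

To treat all values of $q$ together, we set $G_N(\lambda)=\varepsilon_N$ and $\Omega_N(\beta)=\min\{1,(\log_+\beta)/N\}$ when $q=0$.

### 3.4. Comparison with other estimators

By the last two theorems, $\mathcal R_N^{(2)}(N)\asymp G_N(N)$. No estimator does better in the worst case, although the choice $\lambda=N$ involves neither $q$ nor $\kappa$.

**Theorem 3.4.** *Let $q\ge0$, and let $A,B,N$ be large enough. There exist a model, a prior and a family $\mathcal P$ of distributions with a common input marginal, all satisfying (CA3) and (MA2), such that every estimator $\hat f$ satisfies*
$$\sup_{\mathbb P\in\mathcal P}\mathbb E\,\Delta R(\hat f)\ge c\,G_N(N).$$

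*Proof.* See Section 5.6. □

*Remark 3.5.* For $q\notin\{0,1\}$, this rate is already in [2, Theorems 3.3 and 3.11]. For $q\in\{0,1\}$, the theorem closes the logarithmic gaps left there for finite $\kappa$. At $q=1$, the optimal rate is $(\log N)/\sqrt N$ if $\kappa>1$, and $1/\sqrt N$ if $\kappa=1$.

## 4. A PAC-Bayesian inequality for low temperatures

**Theorem 4.1.** *Assume (CA3), fix $1\le\kappa<\infty$, and let $N$ be large enough. For every $\lambda>0$ and every randomized estimator $\hat\rho$,*
$$\mathbb E\,\hat\rho(R-r)\le\frac{\mathbb EK(\hat\rho,\pi)}\lambda+C\Big[\sqrt{D\,\varepsilon_N^{2-1/\kappa}}+G_N(\lambda)+\Omega_N(\lambda/N)\Big],$$
*where $D=\mathbb E\,\hat\rho\,\mathbb P_{\cdot,\tilde f}$.*

*Proof.* See Section 5.2. □

No margin assumption is needed here. For $q>0$, the choice $\lambda=(N\log N)/q$ gives
$$\mathbb E\,\hat\rho(R-r)\le\frac{q\,\mathbb EK(\hat\rho,\pi)}{N\log N}+o(1).\tag{4.1}$$
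Indeed, $\psi$ is log-convex and tends to $0$ at both ends of $[1,(\log N)/q]$, so $\Omega_N((\log N)/q)\to0$. A constant smaller than $q$ in (4.1) would improve Theorem 3.1(i), contradicting Theorem 3.1(ii).

On coarse scales, the proof chains mutual informations, as Asadi, Abbe and Verdú do [1]. On fine scales, we stop the chain at the first link where the prediction changes, in the spirit of Ossiander's truncation [10]. The resulting events are disjoint, so the divergence is paid only once, with coefficient exactly $1/\lambda$.

## 5. Proofs

Throughout, $N$ is large enough.

### 5.1. The scales

For $j\ge0$, put
$$u_j=2^{-j}\varepsilon_N^{1/\kappa},\qquad\tau_j=\sqrt{\frac{h_q(u_j)}{Nu_j}},\qquad\gamma_j=\tau_ju_j.$$
Then $\sqrt2\le\tau_{j+1}/\tau_j\le C$, and
$$h_q(u_0)\asymp N\varepsilon_N^{2-1/\kappa}\to\infty,\qquad\tau_0\asymp u_0^{\kappa-1}\le1,\qquad\gamma_0\asymp\varepsilon_N.\tag{5.1}$$

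Let $J$ be the smallest $j$ with $\tau_j\ge\min(\beta,1)$. We always have $\tau_J\le C$. If $\beta\ge\tau_0$, we also have $\tau_J\le C\beta$. Moreover,
$$\sum_{j=0}^J\gamma_j\asymp G_N(\lambda).\tag{5.2}$$
For $q<1$, this holds because the sum has the order of its first term. For $q\ge1$, it follows from $\tau_0=\lambda_*/N$, $\tau_J\asymp\bar\lambda/N$ and $\gamma_j=N^{-1/(1+q)}\tau_j^{(q-1)/(q+1)}$. In particular, $G_N(\lambda)\ge c\,\varepsilon_N$.

### 5.2. Proof of Theorem 4.1

We may assume $\mathcal K<\infty$, and we use the notation of Lemma 2.1.

For $0<u\le1$, take a maximal subset of $\mathcal F$ whose points are more than $u$ apart. The balls of radius $u/2$ around these points are disjoint. By (CA3), there are at most $e^{Ch_q(u)}$ of them. Order the points, and let $p_u(f)$ be the first one within distance $u$ of $f$. The map $p_u$ is measurable.

Let $\ell(f,z)$ be the $0$–$1$ loss of $f$ at $z$, and put $\ell_u(f,z)=\ell(p_u(f),z)$. Then
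$$\mathbb E\,\hat\rho(R-r)=(\mathsf P-\mathsf Q)\ell,\qquad\mathsf P(\ell\ne\ell_u)\le u,\qquad(\mathsf P-\mathsf Q)\ell(\tilde f,\cdot)=0.$$

**First step: coarse scales.** Apply (2.2) and the second part of Lemma 2.1 to the following links:

- $\ell_{u_0}-\ell(\tilde f,\cdot)$, whose second moment under $\mathsf P$ is at most $D+u_0$;
- $\ell_{u_j}-\ell_{u_{j-1}}$ for $1\le j\le J$, whose second moment is at most $3u_j$.

Link $j$ depends on $f$ through a map with at most $e^{Ch_q(u_j)}$ values. Also, $h_q(u_j)/N=\tau_j\gamma_j\le C\gamma_j$. By (5.1) and (5.2),
$$(\mathsf P-\mathsf Q)\ell_{u_J}\le C\sqrt{D\varepsilon_N^{2-1/\kappa}}+CG_N(\lambda).$$

If $\beta\le1$, inequality (2.1) with $s=\beta$ gives
$$(\mathsf P-\mathsf Q)(\ell-\ell_{u_J})\le\beta u_J+\mathcal K/\lambda\le\gamma_J+\mathcal K/\lambda,$$
which proves the theorem. From now on $\beta>1$, so that $\tau_J\ge1$ and $u_J\le\gamma_J$.

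**Second step: fine scales.** Let $v_0=u_J\le1/e$. Define $v_k=v_{k-1}/2$ if $q>0$, and $v_k=v_{k-1}^2$ if $q=0$. In both cases,
$$\sum_{k\ge0}v_k\le2v_0,\qquad\sum_{i=0}^kh_q(v_i)\le Ch_q(v_{k-1}).$$

For $k\ge1$, the events
$$E_k=\{\ell_{v_0}=\dots=\ell_{v_{k-1}}\ne\ell_{v_k}\}$$
are disjoint, and $\mathsf P(E_k)\le2v_{k-1}$. The part of $\{\ell\ne\ell_{v_0}\}$ outside their union lies in $\{\ell\ne\ell_{v_k}\}$ for every $k$. It is therefore $\mathsf P$-null, and also $\mathsf Q$-null because $K(\mathsf Q,\mathsf P)<\infty$.

Set
$$x_k=\mathsf Q(E_k),\qquad s_k=\log_+\frac{x_k}{2ev_{k-1}}.$$
The event $E_k$ depends on $f$ only through $p_{v_0}(f),\dots,p_{v_k}(f)$. Hence (2.3) and the two parts of Lemma 2.1 give
$$\sum_kx_ks_k\le\frac{\mathcal K}N,\qquad x_ks_k\le\frac{Ch_q(v_{k-1})}N.\tag{5.3}$$
By the first of these inequalities,
$$(\mathsf P-\mathsf Q)(\ell-\ell_{v_0})-\frac{\mathcal K}\lambda\le v_0+S,\qquad\text{where }S=\sum_kx_k\Big(1-\frac{s_k}\beta\Big)_+.$$
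It remains to prove that $S\le Cv_0+C\Omega_N(\beta)$.

**Third step: the case $q>0$.** The indices with $s_k<1$ contribute at most $2e^2\sum_kv_{k-1}\le Cv_0$.

For an integer $n\ge1$, let $\Sigma_n$ be the sum of the $x_k$ with $n\le s_k<n+1$. For such $k$, we have $x_k=2ev_{k-1}e^{s_k}$, so (5.3) forces $v_{k-1}\le C(Nne^n)^{-1/(1+q)}$. Summing a geometric series gives
$$\Sigma_n\le Ce^n(Nne^n)^{-1/(1+q)}=C\psi(n).$$
Disjointness also gives $\sum_n\Sigma_n\le1$.

We must bound $\sum_{1\le n<\beta}\Sigma_n(1-n/\beta)$. Let $n_1$ be the largest integer in $[1,\beta)$ with $\psi(n_1)\le1$. It exists because $\psi(1)\le1$.

- If there are terms with $n>n_1$, then $\psi(n_1+1)>1$, and their total is at most $1-(n_1+1)/\beta\le\Omega_N(\beta)$.
- The term $n=n_1$ is at most $C\Omega_N(\beta)$.
- If $n_1\ge2$, put $n_2=n_1-1$, and consider $n=n_2-i\ge1$ with $i\ge0$. Since $n_2/n\le1+i$ and $\beta-n_2\ge1$,
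$$\psi(n)\Big(1-\frac n\beta\Big)\le(1+i)^2e^{-\frac{qi}{1+q}}\,\psi(n_2)\Big(1-\frac{n_2}\beta\Big).$$
As $\psi(n_2)\le2\psi(n_1)\le2$, these terms total at most $C\Omega_N(\beta)$.

**Fourth step: the case $q=0$.** We have $1/N\le h_0(v_0)/N=\tau_J^2v_0\le Cv_0$. Hence $x_1\le Cv_0$, by the definition of $s_1$ if $s_1<1$, and by (5.3) otherwise.

For $k\ge2$, put $\Lambda_k=\log(1/v_{k-1})\ge2^{k-1}$.

- If $s_k\le\Lambda_k/2$, then $x_k\le2e\sqrt{v_{k-1}}=2ev_{k-2}$. These indices contribute at most $Cv_0$.
- If $s_k>\Lambda_k/2$, then (5.3) gives $x_k\le C/N$. The corresponding term of $S$ vanishes unless $2^{k-2}<\beta$.

Thus $S\le Cv_0+C(1+\log\beta)/N$. Since also $S\le1$, the proof is complete. □

### 5.3. Upper bounds in Theorems 3.1, 3.2 and 3.3

Let $\theta=\kappa$ when (MA3) is assumed, and $\theta=1$ otherwise. In both cases, $\Delta R\le C\,\mathbb P_{\cdot,\tilde f}^{\,\theta}$. Define
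$$b_\theta(\lambda)=\lambda^{-\theta/(\theta+q)}\ \text{ if }q>0,\qquad b_\theta(\lambda)=(\log\lambda)/\lambda\ \text{ if }q=0.$$

The measure $\hat\rho=\pi_{-\lambda r}$ minimizes $\rho r+K(\rho,\pi)/\lambda$. Compare it with $\pi$ conditioned on the ball of radius $t=b_\theta(\lambda)^{1/\theta}$ around $\tilde f$, and take expectations:
$$\mathbb E\hat\rho r+\frac{\mathcal K}\lambda\le R(\tilde f)+Ct^\theta+\frac{Ah_q(t)}\lambda\le R(\tilde f)+Cb_\theta(\lambda).\tag{5.4}$$

Let $\Delta=\mathbb E\hat\rho\Delta R$. By (MA2) and Jensen's inequality, $D\le B\Delta^{1/\kappa}$. Adding (5.4) to Theorem 4.1 yields
$$\Delta\le C\Big[b_\theta(\lambda)+\Delta^{\frac1{2\kappa}}\varepsilon_N^{1-\frac1{2\kappa}}+G_N(\lambda)+\Omega_N(\beta)\Big].$$
By Young's inequality, the second term contributes at most $\Delta/2+C\varepsilon_N$. Therefore
$$\Delta\le C\big[b_\theta(\lambda)+G_N(\lambda)+\Omega_N(\beta)\big].\tag{5.5}$$
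This is the upper bound in Theorem 3.2. For $q=0$, the right side has the order stated in Theorem 3.3, because $(\log N)/N\le\varepsilon_N$.

For Theorem 3.1(i), inequality (4.1) and $r\ge0$ give
$$\mathbb E\hat\rho R\le\max\Big(1,\frac{q\lambda}{N\log N}\Big)\Big(\mathbb E\hat\rho r+\frac{\mathcal K}\lambda\Big)+o(1).$$
We conclude by (5.4) with $\theta=1$. □

### 5.4. Lower bounds in Theorems 3.2 and 3.3

We show that each term in (5.5) is needed. In this section, constants depend only on $q$ and $\kappa$. As in [6], one good classifier competes with a group of worse ones. Here the group must also be concentrated enough to satisfy (CA3).

**5.4.1. A common construction.** Let $X$ be uniform on $[0,1)$, and let $|\cdot|$ denote length. Given $0<\delta\le1$ and $\theta\in\{1,\kappa\}$, put $V=[0,\delta^{1/\theta}/2)$. Let $\mathbb P(Y=1\mid X)$ equal $(1-\delta^{1-1/\theta})/2$ on $V$, and $1/2$ elsewhere.

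Let $\nu$ be uniform on a finite set $\mathcal G$ of indicator functions, all vanishing outside a set $U\subset[1/2,1)$. The model is
$$\mathcal F=\{0\}\cup\{\mathbb 1_V+g:g\in\mathcal G\}.$$
For a parameter $\zeta\ge0$, the prior gives mass $1/(1+e^\zeta)$ to $0$ and spreads the rest according to $\nu$. The function $\tilde f=0$ is a Bayes classifier, and every other element has excess risk $\delta/2$. Put
$$T(g)=\sum_{i=1}^Ng(X_i)(2Y_i-1),\qquad\Phi=\beta^{-1}\log\nu e^{\beta T}.$$

**Lemma 5.1.** *If $\zeta/\beta+\mathbb E\Phi\ge N\delta$ and $|V|+|U|\le N\delta^2/8$, then $\mathbb E\,\pi_{-\lambda r}\Delta R\ge\delta/8$.*

*Proof.* The posterior odds against $0$ are $e^{\beta W}$, where $W=\zeta/\beta+T(\mathbb 1_V)+\Phi$. Since $\mathbb ET(\mathbb 1_V)=-N\delta/2$, we have $\mathbb EW\ge N\delta/2$.

Deleting observation $i$ changes $W$ by at most $\mathbb 1_{V\cup U}(X_i)$. The Efron–Stein inequality gives $\operatorname{Var}W\le N(|V|+|U|)\le N^2\delta^2/8$. By Chebyshev's inequality, $W\ge0$ with probability at least $1/2$. On this event, $\pi_{-\lambda r}\Delta R\ge\delta/4$. □

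By (5.1), the second hypothesis of the lemma holds for large $N$ whenever
$$\delta\ge c\,\varepsilon_N\qquad\text{and}\qquad|U|\le C\delta^{1/\kappa}.\tag{5.6}$$

The assumptions on the problem are checked as follows. If $\mathbb P_{g,0}\le C\delta^{1/\kappa}$ for all $g\in\mathcal G$, then (MA2) holds, and so does (MA3) when $\theta=\kappa$. If $\zeta=0$, it suffices to check (CA3) for $(\mathcal G,\nu)$, since the factor $1/2$ can be absorbed into $A$.

**5.4.2. The term $b_\theta$.** Suppose that $b_\theta(\lambda)\ge c\,\varepsilon_N$, for any fixed $c>0$. The opposite case is covered by the bound $cG_N(\lambda)$ proved next.

Take $\mathcal G=\{0\}$, $U=\emptyset$, $\delta=b_\theta(\lambda)$ and $\zeta=\lambda\delta$. A ball of radius $t\ge|V|$ is the whole model. A smaller ball has mass at least $e^{-\zeta}/2$, and the definition of $b_\theta$ gives $\zeta\le Ch_q(|V|)$. Thus (CA3) holds, and Lemma 5.1 gives the lower bound $b_\theta(\lambda)/8$.

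**5.4.3. The term $G_N$.** If $\beta<\tau_0$, then $G_N(\lambda)\asymp\varepsilon_N$ and $b_\theta(\lambda)\ge b_\kappa(N\tau_0)\asymp\varepsilon_N$, so the previous example suffices. Assume that $\beta\ge\tau_0$. In the remaining examples, $\theta=\kappa$ and $\zeta=0$.

Let $J'=J$ if $q>0$, and $J'=0$ if $q=0$. For $0\le j\le J'$, take $m_j=\lceil h_q(u_j)\rceil$ intervals of length $a_j=u_j/(4m_j)$, called the atoms of level $j$. Their total length is at most $u_0/2$, so we can place them disjointly in $[1/2,1)$. Let $U$ be their union, and let $\mathcal G$ consist of the indicators of all unions of atoms.

Two functions of $\mathcal G$ which agree on every level with $u_j>t$ are within distance $t$. These levels contain at most $Ch_q(t)$ atoms. This proves (CA3).

Writing $T_a=T(\mathbb 1_a)$ for an atom $a$, we have
$$\Phi=\sum_a\Big[\frac{T_a}2+\frac1\beta\log\cosh\frac{\beta T_a}2\Big].$$
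At level $j$, the variable $T_a$ is centred, with variance $n=Na_j\asymp\tau_j^{-2}\ge c$ and fourth moment at most $n+3n^2$. Hölder's inequality gives
$$\mathbb E|T_a|\ge(\mathbb ET_a^2)^{3/2}(\mathbb ET_a^4)^{-1/2}\ge c/\tau_j.$$
Since $\beta/\tau_j$ is bounded below, Jensen's inequality shows that each such atom contributes at least $c/\tau_j$ to $\mathbb E\Phi$. Therefore
$$\mathbb E\Phi\ge c\sum_{j\le J'}\frac{m_j}{\tau_j}\ge cN\sum_{j\le J'}\gamma_j\ge cNG_N(\lambda).$$

Take $\delta=cG_N(\lambda)$ with $c$ small. As $|U|\le\varepsilon_N^{1/\kappa}$, condition (5.6) and Assumption (MA3) hold, and Lemma 5.1 applies.

**5.4.4. The term $\Omega_N$.** Take $m\le N$ disjoint intervals $U_1,\dots,U_m$ of length $1/(2N)$ in $[1/2,1)$, with union $U$. Cut $U_k$ into $M_k$ equal cells. A function in $\mathcal G$ is the indicator of a set made of one cell from each $U_k$. Then $\Phi=\sum_k\Phi_k$, where
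$$\Phi_k=\frac1\beta\log\Big(\frac1{M_k}\sum_{a\text{ cell of }U_k}e^{\beta T_a}\Big).$$

By Jensen's inequality, $\Phi_k\ge T(\mathbb 1_{U_k})/M_k$, and the right side is centred. With probability at least $1/8$, the interval $U_k$ contains exactly one observation and its label is $1$. On that event, $\Phi_k\ge1-(\log M_k)/\beta$ and $T(\mathbb 1_{U_k})=1$. Consequently,
$$\mathbb E\Phi\ge\frac18\sum_{k=1}^m\Big(1-\frac{\log M_k}\beta-\frac1{M_k}\Big).\tag{5.7}$$

*Case $q>0$.* We may assume that $\Omega_N(\beta)\ge C_1G_N(\lambda)$ for a large constant $C_1$. Then $\beta>1$, and so $G_N(\lambda)\ge cN^{-1/(1+q)}$.

Let $s\in[1,\beta)$ attain the supremum defining $\Omega_N(\beta)$. Since $\psi(s)\ge\Omega_N(\beta)$, a large $C_1$ forces $s\ge5$. Also $s\le(2/q)\log N$, because $\psi\ge1$ at that point. Set
$$x=\min\{1,\psi(s)\},\qquad m=\lfloor Nx\rfloor,\qquad M_k=M=\lfloor e^{s-1}\rfloor,\qquad\omega=1-\frac{s-1}\beta.$$
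We have $\omega\ge\max(1-s/\beta,1/s)$ and $1/M\le1/(2s)\le\omega/2$. Moreover $Nx\ge cN^{q/(1+q)}$, so $m\ge Nx/2$. By (5.7), $\mathbb E\Phi\ge N\delta$ with
$$\delta=x\omega/32\ge\Omega_N(\beta)/32.$$

Every $g\in\mathcal G$ satisfies $\mathbb P_{g,0}\le x/(2M)\le8\delta$, which gives (MA3).

The diameter of $\mathcal G$ is at most $x/M$. For $t<x/M$, the inequality $x\le\psi(s)$ gives
$$\log\operatorname{card}\mathcal G=m\log M\le Nxs\le e^{qs}x^{-q}\le Ct^{-q}.$$
This proves (CA3).

Finally, $|V|=o(N\delta^2)$ because $\delta\ge c\,\varepsilon_N$, and $|U|/(N\delta^2)\le Cs^2/(Nx)\to0$. Lemma 5.1 applies.

*Case $q=0$.* We may assume that $\Omega_N(\beta)\ge\varepsilon_N$, which implies $\beta\ge N$. Take
$$M_k=2^{2^k},\qquad m=\min\{N,\lfloor\log_2(\beta/2)\rfloor\}.$$
Each summand in (5.7) is at least $1/4$. Thus $\mathbb E\Phi\ge N\delta$ with $\delta=m/(32N)\asymp\Omega_N(\beta)$. Since $|U|=16\delta$, condition (5.6) and Assumption (MA3) hold.

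Two functions which agree on every $U_k$ with $M_k<1/t$ are within distance $\sum_{M_k\ge1/t}(NM_k)^{-1}\le t$. The product of the $M_k$ smaller than $1/t$ is at most $t^{-2}$. Hence every ball of radius $t$ has $\nu$-mass at least $t^2$, and (CA3) holds. Lemma 5.1 completes the proof. □

### 5.5. Proof of Theorem 3.1(ii)

Section 3.5 of [2] defeats empirical risk minimization by modifying a bad classifier at finitely many points. We modify it on small cells instead, and compute the prior cost of doing so.

Let $X$ be uniform on $[0,1)$. In general, take $Y=\mathbb 1_{[0,L)}(X)$ and $f_0=\mathbb 1_{[L,L')}$. For the variant with $L'\le1-L$, take $Y$ independent of $X$ with $\mathbb P(Y=1)=L$, and let $f_0$ be the indicator of $[0,(L'-L)/(1-2L))$. In both cases, $R(0)=L$ and $R(f_0)=L'$.

Let $M_n=\lceil(n\log n)^{1/q}\rceil$, and choose $n_0\ge3$ with $1/M_{n_0}\le(L'-L)/2$. For $n\ge n_0$, cut $[0,1)$ into $nM_n$ equal cells. Let $\mathcal F_n$ be the set of functions obtained by reversing $f_0$ on at most $n$ cells. Define $\nu_n$ on $\mathcal F_n$ by drawing $k$ uniformly from $\{0,\dots,n\}$, and then a uniform set of $k$ cells. Put
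$$\mathcal F=\{0\}\cup\bigcup_{n\ge n_0}\mathcal F_n,\qquad\pi=\frac12\delta_0+\frac14\delta_{f_0}+\frac14\sum_{n\ge n_0}\frac{n_0}{n(n+1)}\nu_n,$$
where $\delta_f$ is the point mass at $f$.

**The assumptions.** Every $f\in\mathcal F_n$ is within distance $1/M_n$ of $f_0$. Hence $\Delta R(f)\ge(L'-L)/2$ and $\tilde f=0$. In the first example, $\mathbb P_{f,0}\le\frac32(L'-L)\le3\Delta R(f)$. In the second, $\Delta R(f)=(1-2L)\mathbb P_{f,0}$. Together with $\Delta R(f)\le\mathbb P_{f,0}$, this gives (MA3).

If $f\in\mathcal F_n$ reverses $k$ cells, the bound $\binom{nM_n}k\le M_n^ke^n$ gives
$$\log\frac1{\pi\{f\}}\le k\log M_n+Cn.\tag{5.8}$$
A ball of radius $t\ge1/M_n$ around $f$ contains $f_0$, so it has mass at least $1/4$. For $t<1/M_n$, the right side of (5.8) is at most $Cn\log n\le Ct^{-q}$. Thus (CA3) holds with $A$ depending only on $q$.

**The posterior.** Let $\check f\in\mathcal F_N$ reverse exactly those cells which contain an observation misclassified by $f_0$. It reverses at most $Nr(f_0)$ cells. It is correct on every observation that is alone in its cell, so $\mathbb Er(\check f)\le1/M_N\to0$.

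Now $r(f_0)\to L'$ in probability, and $\log M_N\sim(\log N)/q$. By (5.8) and the hypothesis on $\lambda_N$, there is an $\eta>0$ such that, with probability tending to one,
$$-\frac1{\lambda_N}\log\pi e^{-\lambda_Nr}\le r(\check f)+\frac{Nr(f_0)\log M_N+CN}{\lambda_N}\le L-2\eta.$$

Any fixed $f\in\mathcal F$ satisfies $r(f)\ge L-\eta$ with probability tending to one. Its posterior weight is then at most $e^{-\eta\lambda_N}$. Hence the posterior weight of every finite subset of $\mathcal F$ tends to zero in probability.

Each $\mathcal F_n$ is finite and $M_n\to\infty$, so $\mathbb E\,\pi_{-\lambda_Nr}\mathbb P_{\cdot,f_0}\to0$. The expected risk therefore tends to $R(f_0)=L'$. By Markov's inequality, the majority vote is within distance $2\pi_{-\lambda_Nr}\mathbb P_{\cdot,f_0}$ of $f_0$, which proves Remark 3.2. □

### 5.6. Proof of Theorem 3.4

We apply Assouad's argument on all scales at once. Take the atoms of Section 5.4.3 for $\lambda=N$, with $\mathcal F=\mathcal G$ and $\pi=\nu$. Assumption (CA3) was checked there.

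Let $\eta_j=c_1\tau_j$, with $c_1$ so small that $\eta_j\le1$ and $2Na_j\eta_j^2\le1/4$ for all $j\le J'$. For each choice of signs $(\sigma_a)$, let $\mathbb P(Y=1\mid X)=(1+\sigma_a\eta_j)/2$ on the atom $a$ of level $j$, and let $Y=0$ outside the atoms. The Bayes classifier belongs to $\mathcal F$. Since $\mathbb P_{f,\tilde f}\le u_0$, (5.1) gives
$$\Delta R(f)\ge\eta_0\mathbb P_{f,\tilde f}\ge c\,u_0^{\kappa-1}\mathbb P_{f,\tilde f}\ge c\,\mathbb P_{f,\tilde f}^{\,\kappa}.$$
So (MA2) holds.

Two distributions which differ in a single sign of level $j$ have Hellinger affinity at least $1-a_j\eta_j^2$. The total variation distance between their $N$-fold products is therefore at most $(2Na_j\eta_j^2)^{1/2}\le1/2$.

On average over this sign, any estimator thus disagrees with the Bayes classifier on a part of the atom of expected length at least $a_j/4$. Averaging over all signs, its expected excess risk is at least
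$$\frac14\sum_{j\le J'}m_ja_j\eta_j=\frac{c_1}{16}\sum_{j\le J'}\gamma_j\ge c\,G_N(N).\qquad\square$$
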